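\documentclass[11pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amssymb, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\LT}{\mathrm{LT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nb}{\overline{N}}
\newcommand{\dfn}[1]{\textbf{#1}}

\title{The Size of the Universal Gr\"obner Basis of a Neural Ideal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural code records which sets of neurons fire together, and the neural ideal translates this record into algebra. Two generating sets of this ideal involve no choices: the canonical form and the universal Gr\"obner basis. Garcia \emph{et al.}\ showed that they coincide whenever the canonical form is a Gr\"obner basis. How large is the universal Gr\"obner basis in general? On $n$ neurons, the canonical form has at most $3^n$ elements. We prove that the universal Gr\"obner basis has at most $2^{n^2}$ elements, and that this exponent is asymptotically attained by almost every code. In fact, for almost every code, any set that is a Gr\"obner basis for all monomial orders has at least $2^{(1-o(1))n^2}$ elements. We deduce that the neural ideal and the vanishing ideal (over $\F$) of almost every code have $2^{(1+o(1))n^2}$ reduced Gr\"obner bases. We also characterize the pseudo-monomials in the universal Gr\"obner basis. For almost every code, they make up an exponentially small fraction of the canonical form.

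\smallskip
\noindent {\bf Keywords:} neural code, canonical form, universal Gr\"obner basis, threshold function, Reed--Muller code

\smallskip
\noindent {\bf MSC classes:} 13P10 (Primary), 13P25, 60C05, 94B05 (Secondary)
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The activity of $n$ neurons can be summarized by the set $C\subseteq\{0,1\}^n$ of firing patterns that occur. To study such a \emph{neural code}, Curto, Itskov, Veliz-Cuba, and Youngs attached to it the \emph{neural ideal} $J_C\subseteq\F[x_1,\dots,x_n]$~\cite{CIVY}. They also singled out a generating set, the \emph{canonical form}, whose elements are products of linear factors (\emph{pseudo-monomials}) and describe how the neurons' receptive fields overlap.

A second natural generating set is the \emph{universal Gr\"obner basis}, the union of the reduced Gr\"obner bases over all monomial orders. Garcia \emph{et al.}~\cite{Garcia} proved that the two sets are equal as soon as the canonical form is a Gr\"obner basis for one order, and that any pseudo-monomial in the universal Gr\"obner basis lies in the canonical form. They proposed using the universal Gr\"obner basis to obtain part of the canonical form, and to find new relationships among receptive fields (see also~\cite{Morvant}). These proposals raise two questions that, to our knowledge, have not been asked:
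\begin{enumerate}
\item How large is the universal Gr\"obner basis of a neural ideal?
\item How much of the canonical form does it contain?
\end{enumerate}

We show that the answer to (1) is $2^{(1+o(1))n^2}$, both in the worst case and for almost every code. This exceeds every fixed power of $3^n$, the total number of pseudo-monomials. The size is not due to redundancy in the union of reduced bases: for almost every code, the lower bound holds for \emph{every} set that is a Gr\"obner basis for all orders. As for (2), the canonical form of almost every code has at least $2^n/(5n)$ elements, and only $n^{O(\log n)}$ of them are in the universal Gr\"obner basis.

The closest earlier results concern ideals of points. Onn and Sturmfels~\cite{OS} showed that, for generic points over an infinite field, the possible sets of standard monomials are the staircases cut off by hyperplanes. When the number of variables is fixed, the number of reduced Gr\"obner bases and the size of their union are polynomial in the number of points~\cite{BOT,OS}. Over finite fields, where reduced Gr\"obner bases govern the minimal models of a data set, Zhang and Stigler~\cite{ZS} gave the upper bound $(2r)^{n(n-1)/(n+1)}$ for the number of reduced bases of $r\le 2^{n-1}$ points in $\F^n$. They observed a large gap between this bound and computed values, and proposed improving the dependence on $n$. At $r=2^{n-1}$ their bound is $2^{(1+o(1))n^2}$, and our result shows that almost every subset of $\F^n$ attains this exponent. We know of no earlier lower bound of the form $2^{cn^2}$ for subsets of $\F^n$. Sets with only one initial ideal are studied in~\cite{DHSZ,RM}. Universal Gr\"obner bases of a different ideal, the toric ideal of a code, are studied in~\cite{Beer,Davis}.

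The picture of Onn and Sturmfels explains our exponent, because hyperplanes cut the Boolean cube in $2^{(1+o(1))n^2}$ ways~\cite{Zuev}. Points of $\F^n$ are far from generic, however. Our main task is to find monomial orders for which a random code imitates generic points very accurately: in a linear system with exponentially many equations, we lose only $O(n^2)$ of them.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} contains the main result (Theorem~\ref{thm:main}) and its proof, apart from the estimate for the linear system, which is proved in Section~\ref{sec:system}. Section~\ref{sec:pseudo} answers Question (2), and Section~\ref{sec:discussion} lists open problems.

\section{Background}\label{sec:background}

We write $[n]=\{1,\dots,n\}$ and $x_\sigma=\prod_{i\in\sigma}x_i$. Logarithms are in base $2$.

\subsection{Neural ideals}
A \dfn{pseudo-monomial} is a polynomial $x_\sigma\prod_{j\in\tau}(1+x_j)$ with $\sigma\cap\tau=\emptyset$. For $v\in\{0,1\}^n$, let $\rho_v=\prod_{v_i=1}x_i\prod_{v_j=0}(1+x_j)$.

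\begin{definition}
The \dfn{neural ideal} of a code $C\subseteq\{0,1\}^n$ is $J_C=\langle\rho_v\mid v\notin C\rangle\subseteq\F[x_1,\dots,x_n]$. Its \dfn{canonical form} $\CF(J_C)$ consists of the pseudo-monomials in $J_C$ that are minimal under divisibility.
\end{definition}

Put $b_i=x_i(1+x_i)$. The vanishing ideal of $C$ is $I(C)=J_C+\langle b_1,\dots,b_n\rangle$~\cite{CIVY}. We identify functions on $\{0,1\}^n$ with multilinear polynomials. A multilinear $f$ equals $\sum_{f(v)=1}\rho_v$, so it lies in $J_C$ if and only if it vanishes on $C$.

\subsection{Gr\"obner bases}
Following~\cite{Garcia}, we distinguish \emph{a} \dfn{universal Gr\"obner basis}, meaning any set that is a Gr\"obner basis for all monomial orders, from \emph{the} universal Gr\"obner basis $\widehat G(J_C)$, the union of the reduced ones.

For $X\subseteq\{0,1\}^n$ and a monomial order $<$, let $\Delta_<(X)$ be the set of \dfn{standard monomials} of $I(X)$, those outside its initial ideal. They are squarefree, are closed under taking divisors, and form a basis of the functions on $X$. Let $G_<(X)$ be the set of multilinear elements of the reduced Gr\"obner basis of $I(X)$. It is determined by $X$ and $\Delta_<(X)$, and its leading terms are the minimal squarefree monomials outside $\Delta_<(X)$.

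The \dfn{multilinearization} of a polynomial replaces each positive exponent by $1$. This does not change the values on $\{0,1\}^n$, and it preserves the leading term if that term is squarefree. So a squarefree monomial lies outside $\Delta_<(X)$ exactly when it leads some multilinear polynomial vanishing on $X$.

The next fact is standard and underlies the bounds in~\cite{OS,ZS}.

\begin{lemma}\label{lem:product}
For monomial orders $<$ and $<'$, the product of the elements of $\Delta_<(X)$ is at most that of $\Delta_{<'}(X)$ in the order $<$. Equality holds only if the two sets are equal.
\end{lemma}

\begin{proof}
List the sets as $y_1<y_2<\cdots$ and $y_1'<y_2'<\cdots$. If $y_i'<y_i$, then the independent functions $y_1',\dots,y_i'$ on $X$ would lie in the span of $y_1,\dots,y_{i-1}$. So $y_i\le y_i'$ for all $i$, and we multiply these inequalities.
\end{proof}

\subsection{Random codes}
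A \dfn{random code of density} $p=p(n)$ contains each word of $\{0,1\}^n$ independently with probability $p$. We call $p$ \dfn{moderate} if $\min(p,1-p)\ge2^{-o(n)}$; every constant in $(0,1)$ is moderate. An event holds \dfn{with high probability} if its probability tends to $1$ as $n\to\infty$. The phrase ``almost every code'' refers to $p=1/2$.

\subsection{Polynomials of low degree}\label{sec:RM}
Let $Q=\{0,1\}^m$, and put $\mu(Z)=|Z|/2^m$ for $Z\subseteq Q$. Let $L_r$ be the space of multilinear polynomials of degree at most $r$ in $x_1,\dots,x_m$ (a Reed--Muller code), and let $D_r=\binom{m}{\le r}$ be its dimension. The \dfn{support} of a function on $Q$ is the set where it is nonzero, and the support of a space of functions is the union of their supports. Every nonzero $f\in L_r$ has $\mu(\supp f)\ge2^{-r}$, and the orthogonal complement of $L_r$ in $\F^Q$ is $L_{m-r-1}$~\cite[Ch.~13]{MS}.

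Let $\rk_r(Z)$ be the dimension of the restriction of $L_r$ to $Z$. We call $Z$ \dfn{$r$-independent} if $\rk_r(Z)=|Z|$. The \dfn{closure} $\cl_r(Z)$ is the common zero set of the elements of $L_r$ that vanish on $Z$. It has the same rank as $Z$, and equals the closure of any maximal $r$-independent subset of $Z$. We use the following form of Wei's theorem on generalized Hamming weights.

\begin{lemma}[Wei~\cite{Wei}; see {\cite[Corollary 1.4]{GGHNY}}]\label{lem:wei}
For $Z\subseteq Q$, the rank $\rk_r(Z)$ is at least the number of vectors of Hamming weight at most $r$ among the lexicographically first $|Z|$ vectors of $Q$.
\end{lemma}

\section{Main Result}\label{sec:main}

In this section we determine the size of the universal Gr\"obner basis, up to a factor $1+o(1)$ in the exponent, in the worst case and in the typical case.

\begin{thm}\label{thm:main}\leavevmode
\begin{enumerate}
\item Every code $C$ on $n\ge1$ neurons satisfies $|\widehat G(J_C)|\le2^{n^2}$.
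\item Fix $\delta>0$, and let $C$ be a random code of moderate density. With high probability, every universal Gr\"obner basis of $J_C$, and every universal Gr\"obner basis of $I(C)$, has at least $2^{(1-\delta)n^2}$ elements.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:fan}
Let $C$ be a random code of moderate density. With high probability, each of $J_C$ and $I(C)$ has $2^{(1+o(1))n^2}$ reduced Gr\"obner bases.
\end{cor}

Both are proved in Section~\ref{sec:proof}, after three preparatory steps.

\subsection{Reduced Gr\"obner bases and subcubes}

The ideal $J_C$ usually has positive dimension, so bounds for ideals of points do not apply to it directly. For $S\subseteq[n]$, let $C^S\subseteq\{0,1\}^{[n]\setminus S}$ be the set of patterns all of whose extensions lie in $C$, and let $C_S=C^S\times\{0,1\}^S\subseteq C$ be the set of these extensions. Since $I(C_S)$ is generated by $I(C^S)$ and the $b_i$ with $i\in S$, we have
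\[
\Delta_<(C_S)=\{x_A\,y\mid A\subseteq S,\ y\in\Delta_<(C^S)\}\qquad\text{and}\qquad G_<(C_S)=G_<(C^S).
\]
Write $b_S=\prod_{i\in S}b_i$. For $e\in\mathbb N^n$, write $b^e=\prod_ib_i^{e_i}$ and $\supp e=\{i\mid e_i>0\}$.

\begin{prop}\label{prop:structure}
Fix a monomial order $<$. For $y$ squarefree, $x^{2e}y$ is a standard monomial of $J_C$ if and only if $y\in\Delta_<(C_{\supp e})$. Every element of the reduced Gr\"obner basis of $J_C$ has the form $b_S\,f$ with $S\subseteq[n]$ and $f\in G_<(C^S)$.
\end{prop}

\begin{proof}
The products $b^e\rho_v$ form a basis of the polynomial ring. Let $J'$ be the span of those with $v\notin C_{\supp e}$. For such a pair $(e,v)$, some $v'\notin C$ agrees with $v$ outside $\supp e$, and $\rho_{v'}$ divides $b^e\rho_v$. Hence $J'\subseteq J_C$. If $v^i$ denotes $v$ with its $i$-th entry flipped, then
\[
x_i\rho_v=v_i\rho_v+b_i(\rho_v+\rho_{v^i}),
\]
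and $v\notin C_S$ implies $v,v^i\notin C_{S\cup\{i\}}$. So $J'$ is an ideal. It contains the generators of $J_C$, and thus $J'=J_C$.

The elements of $J_C$ are therefore the sums $\sum_eb^ef_e$ in which $f_e$ is multilinear and vanishes on $C_{\supp e}$. The nonzero summands have distinct leading terms $x^{2e}\LT(f_e)$. This proves the first claim.

It follows that a minimal generator of the initial ideal has the form $x_S^2\LT(f)$ with $f\in G_<(C_S)$. This is the leading term of $b_Sf\in J_C$. Any other term of $b_Sf$ either properly divides this generator, or divides $x_S^2y$ for some $y\in\Delta_<(C_S)$. In both cases the term is standard, so $b_Sf$ is the corresponding element of the reduced basis.
\end{proof}

\begin{example}\label{ex:hexagon}
Let $C=\{0,1\}^3\setminus\{000,111\}$, so that $\CF(J_C)=\{\rho_{000},\rho_{111}\}$. Here $C^S=\{01,10\}$ if $|S|=1$, and $C^S=\emptyset$ if $|S|\ge2$. For $x_1>x_2>x_3$, the reduced Gr\"obner basis is
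\[
\{\rho_{000}+\rho_{111},\ \ b_3(x_1+x_2+1),\ \ b_2b_3\}.
\]
Permuting the variables, we find that $\widehat G(J_C)$ has seven elements.
\end{example}

\subsection{A linear system attached to a random code}\label{sec:setup}

For the lower bound, let $C$ be a random code of moderate density $p$, and fix $0<\eps\le1/200$. Here and in Section~\ref{sec:system}, $n$ is sufficiently large, and implied constants may depend on $\eps$.

Let $h$ be the integer with $16\eps n\le2^h\log(1/p)<32\eps n$. Because $p$ is moderate, $h$ is positive and $h=o(n)$. Set
\[
q=p^{2^h},\qquad K=\lfloor\log(1/q)-\eps^2n\rfloor,\qquad m=n-h-K.
\]
Then $15\eps n\le K\le32\eps n$ and $m\ge(1-33\eps)n$. We rename the variables
\[
u_1,\dots,u_h,\quad z_1,\dots,z_K,\quad x_1,\dots,x_m,
\]
and use the notation of Section~\ref{sec:RM} for the last block. For $v\in Q$, let
\[
\Gamma_v=\{z\in\F^K\mid (u,z,v)\in C\text{ for all }u\in\{0,1\}^h\}.
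\]
Let $E_v$ be the span of the differences of elements of $\Gamma_v$, and let $d_v=\dim E_v$. We write $d=(d_v)_{v\in Q}$ and
\[
d(Z)=\sum_{v\in Z}d_v,\qquad N=d(Q),\qquad \Nb=\E N .
\]
Our linear system is the one with solution space
\[
M=\{f\colon Q\to\F^K\mid f(v)\perp E_v\text{ for all }v\in Q\}.
\]
This space has codimension $N$ among all maps $Q\to\F^K$.

The $\Gamma_v$ are independent random subsets of $\F^K$ of density $q$, with expected size $\nu=q2^K=\Theta(2^{-\eps^2n})$. We have $\Pr(d_v=1)=\Pr(|\Gamma_v|=2)\sim\nu^2/2$, while the event $d_v\ge2$ contributes at most $\sum_{j\ge3}(e\nu)^j/j!=O(\nu^3)$ to $\E e^{d_v}$. Hence $\lambda:=\E d_v\sim\nu^2/2$, and $\E e^{\xi d_v}=1+\lambda(e^\xi-1+o(1))$ for $|\xi|\le1$. As $\Nb=2^m\lambda$, we obtain, uniformly in $Z\subseteq Q$,
\begin{equation}\label{eq:mgf}
\E e^{\xi d(Z)}\le\exp\big(\mu(Z)\Nb\,(e^\xi-1+o(1))\big)\qquad(|\xi|\le1).
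\end{equation}

Let $s$ be the largest integer with $KD_s\le\Nb/2$, and let $t$ be the smallest with $KD_t\ge2\Nb$. Note that $\log\Nb=m-2\eps^2n+O(1)$ and $m\le n\le1.2m$. The binary entropy function satisfies $2.8y^2\le1-H(\frac12-y)\le4y^2$, and $\log D_r=mH(r/m)+o(m)$ for $r\le m/2$. Therefore
\begin{equation}\label{eq:st}
(\tfrac12-\eps)m\le s<t\le(\tfrac12-0.6\eps)m.
\end{equation}
Since $D_{r+1}\le3D_r$ for $r\ge s$, we also have
\begin{equation}\label{eq:dims}
\Nb/6\le KD_s\le\Nb/2,\qquad 2\Nb\le KD_t\le6\Nb .
\end{equation}
In particular, $D_t=o(\Nb)$.

A system of $N$ uniformly random linear equations has a nonzero solution in a given space $V$ with probability at most $2^{\dim V-N}$. The next result, proved in Section~\ref{sec:system}, gives nearly the same bound for our system.

\begin{prop}\label{prop:key}
With high probability, $d$ has the following property. Let $V^+=L_t^k\oplus L_s^{K-k}$ have dimension at most $N+3D_t$, and let $\mathcal V$ be a family of subspaces $V$ with $L_s^K\subseteq V\subseteq V^+$. Then
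\[
\Pr\big(V\cap M\ne0\text{ for some }V\in\mathcal V\ \big|\ d\big)\le o(1)+2\sum_{V\in\mathcal V}2^{\dim V-N}.
\]
Here $k$ and $\mathcal V$ may depend on $d$, and the term $o(1)$ is uniform in all three.
\end{prop}

\subsection{Threshold sets}

Let $\Sigma$ be the set of vectors in $Q$ of weight $s+1$. A \dfn{threshold set} is a set of the form $\{a\in\Sigma\mid\omega\cdot a<\theta\}$, with $\omega\in\mathbb R^m$ and $\theta\in\mathbb R$. We need many threshold sets that are far apart. To find them we combine Zuev's counting argument~\cite{Zuev} with an observation of Chow~\cite{Chow}. Zuev's argument rests on two results:
\begin{itemize}
\item A finite arrangement of real hyperplanes through the origin has at least as many regions as there are subspaces spanned by subsets of its normal vectors. This follows from Zaslavsky's formula~\cite{Zaslavsky}, in which each flat contributes at least $1$.
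\item Let $j\le(1-\eps)m'$. With probability tending to $1$ as $m'\to\infty$, the real span of $j$ independent uniform vectors in $\{\pm1\}^{m'}$ contains no sign vectors besides these and their negatives (Odlyzko~\cite{Odlyzko}).
\end{itemize}

\begin{lemma}\label{lem:threshold}
There is a family $\mathcal T$ of threshold sets with $2^{(1-6\eps)m^2}\le|\mathcal T|\le2^{m^2}$ such that $|T\setminus T'|>3m^2$ for all distinct $T,T'\in\mathcal T$.
\end{lemma}

\begin{proof}
Let $m'=2(s+1)-2\lceil m^{2/3}\rceil$, and let $B$ be the set of vectors in $\{0,1\}^{m'}$ whose weight is within $m^{2/3}$ of $m'/2$. Since $m-m'\ge2\lceil m^{2/3}\rceil$, each vector in $B$ extends to an element of $\Sigma$. Consider the hyperplanes in $\mathbb R^{m'}$ with normals $2a-(1,\dots,1)$, for $a\in B$. Distinct regions give distinct sign patterns on $B$, and hence distinct threshold sets.

Put $j=\lfloor(1-\eps)m'\rfloor$. By Hoeffding's inequality and Odlyzko's theorem, at least half of all $j$-tuples of sign vectors consist of such normals and have at most $2j$ sign vectors in their span. Each span arises from at most $(2j)^j$ of these tuples. So, by~\eqref{eq:st}, the number of threshold sets is at least
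\[
2^{m'j-1}(2j)^{-j}\ge2^{(1-5\eps-o(1))m^2}.
\]
At the cost of a factor $2^m$, we keep only those of one cardinality.

Among these, $T$ is determined by the vector $\sum_{a\in T}a$, because $T$ is the unique subset of $\Sigma$ of its size that minimizes $\sum_a\omega\cdot a$. If $|T\setminus T'|\le3m^2$, then the vectors of $T$ and $T'$ differ by at most $3m^2$ in each coordinate. So for each $T$ there are at most $(6m^2+1)^m=2^{o(m^2)}$ such sets $T'$, and we can choose $\mathcal T$ greedily.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Fix $S\subseteq[n]$ with $k=n-|S|\ge1$. If $C^S$ is the whole $k$-cube, then $G_<(C^S)$ is empty. Otherwise $|\Delta_<(C^S)|<2^k$. Each variable divides at most half of the elements of $\Delta_<(C^S)$, so every exponent in their product is less than $2^{k-1}$. By Lemma~\ref{lem:product}, there are at most $2^{k(k-1)}$ sets $G_<(C^S)$. Each has at most $2^{k-1}$ elements, since its leading terms form an antichain of squarefree monomials. For $S=[n]$, the only possible element is $1$. Proposition~\ref{prop:structure} now gives
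\[
|\widehat G(J_C)|\le1+\sum_{k=1}^n\binom nk2^{k^2-1}\le2^{n^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
By~\eqref{eq:mgf}, $N=(1+o(1))\Nb$ with high probability. We condition on a vector $d$ that satisfies this estimate and Proposition~\ref{prop:key}. Put
\[
R=N+1-KD_s,\qquad k=\Big\lceil\frac{R}{D_t-D_s}\Big\rceil+1,\qquad V^+=L_t^k\oplus L_s^{K-k}.
\]
By~\eqref{eq:dims}, we have $R>D_t$, $k\le K$, and $\dim V^+\le N+3D_t$. Let $\mathcal T$ be as in Lemma~\ref{lem:threshold}.

\smallskip
\noindent\textsc{Step 1: a monomial order for each $T\in\mathcal T$.}
Write $T=\{a\in\Sigma\mid\omega\cdot a<\theta\}$. After slightly lowering $\theta$ and perturbing $\omega$, we may assume that the numbers $\omega\cdot a$, for $a\in Q$, are distinct. Let $w=(1,\dots,1)+c\,\omega$ with $c>0$ small, and list $Q$ by increasing value of $w\cdot a$. This list refines the order by Hamming weight, and $T$ precedes the rest of $\Sigma$.

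Since $|T|\le R\le(k-1)(D_t-D_s)$, we can choose integers $n_1,\dots,n_K\in[D_s,D_t]$ with sum $N+1$ such that $n_1=D_s+|T|$ and $n_j=D_s$ for $j>k$. Let $P_j$ consist of the first $n_j$ vectors in the list, and define
\[
V_T=\bigoplus_{j=1}^K\operatorname{span}\{x^a\mid a\in P_j\}.
\]
Then $L_s^K\subseteq V_T\subseteq V^+$ and $\dim V_T=N+1$.

Give $x_i$ the weight $w_i$, give $z_j$ the weight $-\max_{a\in P_j}w\cdot a$, and give $u_i$ the weight $0$. Let $<_T$ compare monomials first by total degree in $u$, then by total degree in $z$, then by weight, and finally lexicographically. Every variable exceeds $1$, so this is a monomial order. Among the monomials $z_jx^a$ with $a\in Q$, those with $a\in P_j$ are exactly those of weight at most $0$. They therefore precede all the others.

\smallskip
\noindent\textsc{Step 2: the spaces $V_T\cap M$.}
Each $V_T\cap M$ is nonzero, because $M$ has codimension $N$. For $T\ne T'$, the first summands show that $\dim(V_T\cap V_{T'})\le N-3m^2$. Apply Proposition~\ref{prop:key} to these at most $2^{2m^2}$ intersections. With probability at least $1-o(1)-2^{1-m^2}$,
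\begin{equation}\label{eq:disjoint}
V_T\cap V_{T'}\cap M=0\qquad\text{for all distinct }T,T'\in\mathcal T .
\end{equation}
Assume this from now on.

\smallskip
\noindent\textsc{Step 3: passing between $M$ and the ideal.}
Say that a polynomial has \emph{type $T$} if its leading term for $<_T$ is $u_1\cdots u_hz_jx^a$ for some $j$ and some $a\in P_j$. We claim that $J_C$ contains a polynomial of type $T$.

Take a nonzero $f=(f_1,\dots,f_K)\in V_T\cap M$. For each $v$, the function $z\mapsto f(v)\cdot z$ is constant on $\Gamma_v$. So there is a multilinear $f_0(x)$ such that $\varphi=f_0+\sum_jf_jz_j$ vanishes at $(z,v)$ whenever $z\in\Gamma_v$. For each $(z,v)$ with $\varphi(z,v)=1$, we can thus choose one $u$ with $(u,z,v)\notin C$. The sum of the resulting polynomials $\rho_{(u,z,v)}$ lies in $J_C$, and its coefficient of $u_1\cdots u_h$ is $\varphi$. Hence it has type $T$.

For any polynomial $F$, regard its multilinearization $\overline F$ as a polynomial in $u$ and $z$ over $\F[x]$. Let $\Psi(F)$ be the tuple of coefficients of $u_1\cdots u_hz_j$, for $j\in[K]$. The map $\Psi$ does not depend on $T$. We claim that
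\begin{equation}\label{eq:psi}
F\in I(C)\text{ has type }T\quad\Longrightarrow\quad0\ne\Psi(F)\in V_T\cap M.
\end{equation}
Indeed, $\overline F$ has the same leading term as $F$. So the coefficient $\varphi(z,x)$ of $u_1\cdots u_h$ in $\overline F$ has leading term $z_jx^a$ with $a\in P_j$. By Step 1, $\varphi$ has degree $1$ in $z$, and $0\ne\Psi(F)\in V_T$. Moreover, $\varphi(z,v)=\sum_{u\in\{0,1\}^h}\overline F(u,z,v)$, which is zero for $z\in\Gamma_v$. Taking differences over $\Gamma_v$ gives $\Psi(F)\in M$.

\smallskip
\noindent\textsc{Step 4: counting.}
Let $\mathcal G$ be a universal Gr\"obner basis of $J_C$ or of $I(C)$. By Step 3, for each $T$ there are $\gamma_T\in\mathcal G$ and a squarefree monomial $y_T$ such that $y_T\gamma_T$ has type $T$. By~\eqref{eq:disjoint} and~\eqref{eq:psi}, the tuples $\Psi(y_T\gamma_T)$ are distinct, and hence so are the pairs $(y_T,\gamma_T)$. Therefore
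\[
|\mathcal G|\ge2^{-n}|\mathcal T|\ge2^{(1-6\eps)(1-33\eps)^2n^2-n}\ge2^{(1-73\eps)n^2}.
\]
Choosing $\eps\le\delta/73$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fan}]
In a reduced Gr\"obner basis of $J_C$ or $I(C)$, the leading terms have all exponents at most $2$. So each such basis has at most $3^n$ elements, and the lower bound follows from Theorem~\ref{thm:main}(2).

For the upper bound, multiply together the elements of all the sets $\Delta_<(C^S)$, for $S\subseteq[n]$. By Lemma~\ref{lem:product}, this one monomial determines every $\Delta_<(C^S)$. By Proposition~\ref{prop:structure}, it then determines both initial ideals. Its exponents are at most $\sum_S|C^S|$, the number of subcubes contained in $C$. Let $k$ be least with $2^k\log(1/p)\ge2n$, so that $k=o(n)$. The probability that $C$ contains a $k$-dimensional subcube is at most $3^n4^{-n}$. With high probability, then, $\sum_S|C^S|\le2^n\binom{n}{\le k}=2^{n+o(n)}$, which leaves $2^{(1+o(1))n^2}$ possibilities for the monomial.
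\end{proof}

\begin{remark}
If $p$ is drawn uniformly from $[0,1]$, then $|C|$ is uniform on $\{0,\dots,2^n\}$, and $C$ is uniform given its size. Up to the empty and full codes, this is the model used in the timing experiments of~\cite[Section 4]{Garcia}. By bounded convergence, Theorem~\ref{thm:main}(2) and Corollary~\ref{cor:fan} hold in that model too.
\end{remark}

\begin{remark}
Convexity of the receptive fields does not prevent this growth. A code containing the all-ones and all-zeros words can be realized by convex open sets in the plane~\cite{convex}. A quarter of all codes contain both words, so almost all of these satisfy the lower bound.
\end{remark}

\section{When does the linear system have a solution?}\label{sec:system}

This section proves Proposition~\ref{prop:key}, in the notation of Section~\ref{sec:setup}. The distribution of $\Gamma_v$ is invariant under $\mathrm{GL}_K(\F)$. So, given $d$, the spaces $E_v$ are independent and uniform among subspaces of dimension $d_v$. For every $f\colon Q\to\F^K$, it follows that
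\begin{equation}\label{eq:prob}
\Pr(f\in M\mid d)=\prod_{v\in\supp f}\pi_v\le2^{-d(\supp f)},\qquad\text{where }\ \pi_v=\frac{2^{K-d_v}-1}{2^K-1}.
\end{equation}
Only the points of $\Omega=\{v\in Q\mid d_v>0\}$ matter in this product. We will sum~\eqref{eq:prob} over $f$, grouping the terms by the size of the support.

\subsection{Ranks and supports}

\begin{lemma}\label{lem:rank}
Fix $\ell\ge1$. For large $n$, all $r\in\{s,t\}$, and all $Z\subseteq Q$ with $\zeta=\mu(Z)$, we have
\begin{enumerate}
\item $\rk_r(Z)\ge D_r\,(1+\eps)^\ell\min(\zeta,2^{-\ell})$, and
\item $\rk_r(Z)\ge D_r\,\big(\zeta+\eps\min(\zeta,1-\zeta)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ be uniform among the vectors in $Q$ of weight at most $r$. By Lemma~\ref{lem:wei}, $\rk_r(Z)/D_r\ge\Pr(\sum_ia_i2^{-i}<\zeta)$. Given $a_1,\dots,a_{i-1}$, the remaining entries are uniform on a Hamming ball about $0$ of radius at most $r$. So $a_i=1$ with conditional probability at most $\min(\frac12,\frac r{m-i+1})$.

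By~\eqref{eq:st}, we can therefore couple $a$ with a vector $a'$ that dominates it entrywise and has independent entries, where $\Pr(a_i'=1)$ is $(1-\eps)/2$ for $i\le\ell$ and $1/2$ for $i>\ell$. Thus $\rk_r(Z)/D_r\ge\Pr(\sum_ia_i'2^{-i}<\zeta)$. The vector $a'$ takes each of the first $2^{m-\ell}$ values with probability $(1+\eps)^\ell2^{-m}$, which gives (1). When $\ell=1$, it takes each remaining value with probability $(1-\eps)2^{-m}$, which gives (2).
\end{proof}

The next lemma applies the derivative method of Kaufman, Lovett, and Porat~\cite{KLP}, with the recursion used in~\cite{ASW,SS}. We give the proof because we need it for tuples of polynomials.

\begin{lemma}\label{lem:count}
Let $0\le\ell\le r\le m$ and $\kappa\ge1$. The number $A_\ell$ of $f\in L_r^\kappa$ with $\mu(\supp f)\le2^{-\ell-2}$ satisfies
\[
\log A_\ell\le\sum_{i=\ell}^r6(i+4)\left(m^2+\kappa\binom{m-i}{\le r-i}\right).
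\]
\end{lemma}

\begin{proof}
For an $\ell$-dimensional subspace $W\subseteq\F^m$, put $f_W(v)=\sum_{y\in W}f(v+y)$. In coordinates where $W$ is spanned by the first $\ell$ unit vectors, $f_W$ is the coefficient of $x_1\cdots x_\ell$ in $f$. So, as $f$ and $W$ vary, at most $2^{m^2+\kappa\binom{m-\ell}{\le r-\ell}}$ functions $f_W$ occur.

Let $f$ be counted by $A_\ell$, and let $W$ be uniformly random. For each $v$,
\[
\Pr\big(f_W(v)\ne f(v)\big)\le|\supp f|\,\frac{2^\ell-1}{2^m-1}\le\frac14 .
\]
Take $6(\ell+4)$ independent subspaces $W$, and let $\Phi(v)$ be the value taken by a strict majority of the $f_W(v)$, or $0$ if there is none. By Hoeffding's inequality, $\Pr(\Phi(v)\ne f(v))\le e^{-3(\ell+4)/4}\le2^{-\ell-4}$. So for some choice of subspaces, $\mu(\supp(f-\Phi))\le2^{-\ell-4}$. Two tuples that are this close to the same $\Phi$ differ by a tuple counted by $A_{\ell+1}$. Hence
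\[
\log A_\ell\le6(\ell+4)\left(m^2+\kappa\binom{m-\ell}{\le r-\ell}\right)+\log A_{\ell+1}.
\]
Finally, $A_{r+1}=1$, because every nonzero $f$ has $\mu(\supp f)\ge2^{-r}$.
\end{proof}

\subsection{How the equations are distributed}

Choose an integer $\ell_0$, depending only on $\eps$, such that $(1+\eps)^{\ell_0}\ge200$ and
\begin{equation}\label{eq:l0}
36\sum_{i\ge\ell}(i+4)\Big(\frac{1-\eps}2\Big)^i\le2^{-\ell-6}\qquad\text{for all }\ell\ge\ell_0 .
\end{equation}
Put $\alpha=2^{-\ell_0-2}$ and $g=2^{m-\lceil3\eps m\rceil-2}$. Since $K\ge15\eps m$, we have
\begin{equation}\label{eq:bases}
\binom{2^m}{j}\le\Big(\frac{e2^m}{g}\Big)^j\le2^{Kj/4}\qquad\text{for all }j\ge g .
\end{equation}

\begin{lemma}\label{lem:typical}
With high probability, $d$ has the following properties.
\begin{enumerate}
\item Uniformly over all supports $S$ of subspaces of $L_t$, we have $d(S)=(\mu(S)+o(1))\Nb$.
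\item Every subset of $\Omega$ with at most $g$ elements is $s$-independent.
\item If $Y\subseteq Q$ has $\rk_s(Y)\ge g$ and $d(Y)\le2\alpha\Nb$, then $d(Y)\le K\rk_s(Y)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $0<\eta<1$. Using~\eqref{eq:mgf} with $\xi=\pm\eta/2$, we get
\[
\Pr\big(|d(Z)-\mu(Z)\Nb|>\eta\Nb\big)\le2e^{-(\eta^2/4-o(1))\Nb}
\]
for each $Z$. As $|L_t|=2^{o(\Nb)}$, with high probability the deviation is at most $\eta\Nb$ for the support of every element of $L_t$. For a subspace $U$, the indicator function of $\supp U$ is twice the average of the indicator functions of the supports of its elements. So the deviation for $\supp U$ is at most $2\eta\Nb$. Now let $\eta$ tend to $0$ sufficiently slowly.

(2) A set that is not $s$-independent contains the support of a nonzero element of $L_r$, where $r=m-s-1\le(\frac12+\eps)m$. Such a support has size $j\ge2^{s+1}$. Suppose $j\le g$, and choose $\ell\ge3\eps m$ with $2^{m-\ell-3}<j\le2^{m-\ell-2}$. For $\ell\le i\le r$ we have $r-i\le(m-i)/2-\eps m/2$, so Hoeffding's inequality gives
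\[
\binom{m-i}{\le r-i}\le2^{m-i}e^{-\eps^2m/2}.
\]
By Lemma~\ref{lem:count} with $\kappa=1$, the logarithm of the number of supports of size $j$ is $O(m^4+mje^{-\eps^2m/2})$, which is at most $j$. Each of them lies in $\Omega$ with probability at most $\lambda^j$. The failure probability is thus at most $\sum_{j\ge1}(2\lambda)^j=o(1)$.

(3) Suppose that $Y$ is a counterexample of rank $j$, and let $Z=\cl_s(Y)$. Then $d(Z)>Kj/2$ and, by~\eqref{eq:dims},
\[
g\le j<4\alpha\Nb/K\le24\alpha D_s .
\]
We bound the probability that a closed set with these properties exists. For any $Z$ whose rank $j$ is in this range, Lemma~\ref{lem:rank}(1) gives $j\ge200D_s\min(\mu(Z),4\alpha)$. This forces $\mu(Z)\le j/(200D_s)$, so $\mu(Z)\Nb\le0.03Kj$. By~\eqref{eq:mgf}, $\E2^{d(Z)}\le2^{Kj/8}$, and so $\Pr(d(Z)>Kj/2)\le2^{-3Kj/8}$. A closed set of rank $j$ is the closure of $j$ points, so by~\eqref{eq:bases} there are at most $2^{Kj/4}$ of them. The failure probability is at most $\sum_{j\ge g}2^{-Kj/8}=o(1)$.
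\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

\begin{proof}
We divide the nonzero tuples $f$ into four classes. The first two are excluded from $M$ for all of $V^+$ at once, which accounts for the term $o(1)$. The last two are counted separately for each $V\in\mathcal V$.

\smallskip
\noindent\textsc{Class 1: $\mu(\supp f)\le\alpha$.}
Here we do not yet condition on $d$. Each nonzero $f\in L_t^K$ in this class has $2^{-\ell-3}<\mu(\supp f)\le2^{-\ell-2}$ for some $\ell$ with $\ell_0\le\ell\le t$. By~\eqref{eq:prob} and~\eqref{eq:mgf},
\[
\Pr(f\in M)\le\E2^{-d(\supp f)}\le2^{-\mu(\supp f)\Nb/2}\le2^{-2^{-\ell-4}\Nb}.
\]
The number $\binom{m-i}{\le t-i}$ counts the vectors of weight at most $t$ that begin with $i$ ones, so it is at most $(t/m)^iD_t\le(\frac{1-\eps}2)^iD_t$. Lemma~\ref{lem:count}, together with~\eqref{eq:dims} and~\eqref{eq:l0}, gives
\[
\log A_\ell\le O(m^4)+2^{-\ell-6}\Nb\le2^{-\ell-5}\Nb,
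\]
where the last step uses $2^{-t}\Nb\ge2^{m/3}$. Summing over $\ell$, we see that $M$ meets this class with probability $o(1)$. By Markov's inequality, with high probability the conditional probability given $d$ is also $o(1)$.

\smallskip
Now condition on such a $d$ that also satisfies Lemma~\ref{lem:typical}. In particular, $N=(1+o(1))\Nb$. Write $Y(f)=\Omega\setminus\supp f$.

\smallskip
\noindent\textsc{Class 2: $\alpha<\mu(\supp f)\le1-\alpha$.}
Group the tuples $f\in V^+$ in this class according to $Y(f)$. If $B$ is a maximal $t$-independent subset of $Y(f)$, then $Y(f)=\Omega\cap\cl_t(B)$. Since $|B|\le D_t$ and $|\Omega|\le N\le KD_t$, there are at most $(eK)^{D_t}=2^{o(\Nb)}$ groups.

Fix one group. Let $S$ be the union of the supports of its members, and put $\sigma=\mu(S)$. For each member $f$, both $S$ and $\supp f$ are supports of subspaces of $L_t$, and they have the same intersection with $\Omega$. By Lemma~\ref{lem:typical}(1),
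\[
d(\supp f)=d(S)=(\sigma+o(1))\Nb\qquad\text{and}\qquad\min(\sigma,1-\sigma)\ge\alpha-o(1).
\]
Apply Lemma~\ref{lem:rank}(2) to $Q\setminus S$ in each of the $K$ summands of $V^+$. The elements of $V^+$ supported in $S$ form a space of dimension at most
\[
\big(\sigma-\eps\min(\sigma,1-\sigma)\big)\dim V^+\le(\sigma-\eps\alpha+o(1))\Nb .
\]
By~\eqref{eq:prob}, $M$ meets the group with probability at most $2^{-(\eps\alpha-o(1))\Nb}$. The sum over all groups is $o(1)$.

\smallskip
For the remaining classes, fix $V\in\mathcal V$. Because $V\supseteq L_s^K$, evaluation on an $s$-independent set $B$ maps $V$ onto $(\F^K)^B$. Hence
\begin{equation}\label{eq:vanish}
|\{f\in V\mid f\text{ vanishes on }B\}|=2^{\dim V-K|B|}.
\end{equation}

\smallskip
\noindent\textsc{Class 3: $\mu(\supp f)>1-\alpha$, and $Y(f)$ is not $s$-independent.}
Let $j=\rk_s(Y(f))$. The three parts of Lemma~\ref{lem:typical} give, in turn, $d(Y(f))\le2\alpha\Nb$, $j\ge g$, and $d(Y(f))\le Kj/2$. The tuple $f$ vanishes on some $s$-independent set of size $j$. By~\eqref{eq:bases}, \eqref{eq:vanish}, and~\eqref{eq:prob}, the expected number of elements of $V\cap M$ in this class is at most
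\[
\sum_{j\ge g}2^{Kj/4}\cdot2^{\dim V-Kj}\cdot2^{-N+Kj/2}\le2^{\dim V-N}.
\]

\smallskip
\noindent\textsc{Class 4: $\mu(\supp f)>1-\alpha$, and $Y(f)$ is $s$-independent.}
For this class we need the exact value in~\eqref{eq:prob}. Inserting a factor $1=\pi_v+(1-\pi_v)$ for each $v\in Y(f)$, we get
\[
\Pr(f\in M\mid d)=\sum_{B\subseteq Y(f)}\ \prod_{v\in B}(1-\pi_v)\prod_{v\in\Omega\setminus B}\pi_v .
\]
Every set $B$ that occurs is $s$-independent, so~\eqref{eq:vanish} bounds the number of $f$ for which it occurs. All terms are nonnegative. The expected number of elements of $V\cap M$ in this class is therefore at most
\[
\sum_{B\subseteq\Omega}2^{\dim V-K|B|}\prod_{v\in B}(1-\pi_v)\prod_{v\in\Omega\setminus B}\pi_v
=2^{\dim V}\prod_{v\in\Omega}\big(\pi_v+2^{-K}(1-\pi_v)\big).
\]
The factor indexed by $v$ equals $2^{-d_v}$, so the right side is $2^{\dim V-N}$. Adding the four bounds proves the proposition.
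\end{proof}

\section{How much of the canonical form is in the universal Gr\"obner basis?}\label{sec:pseudo}

We now answer Question (2). Garcia \emph{et al.}\ used pairs of pseudo-monomials with a common leading term to show that certain canonical forms are not Gr\"obner bases~\cite[Section 4]{Garcia}. For an individual pseudo-monomial, this is the only obstruction.

\begin{prop}\label{prop:pseudo}
A pseudo-monomial $f\in J_C$ with leading term $x_A$ lies in $\widehat G(J_C)$ if and only if no other pseudo-monomial in $J_C$ has leading term $x_A$. Equivalently, the restriction of $C$ to the neurons in $A$ misses exactly one pattern.
\end{prop}

\begin{proof}
The pseudo-monomials in $J_C$ with leading term $x_A$ are the indicator functions of the missing patterns on $A$. They span the multilinear elements of $J_C$ in the variables indexed by $A$.

If $f'\ne f$ is a second one, then for every order the leading term of $f+f'\in J_C$ properly divides $x_A$. So $f$ is in no reduced Gr\"obner basis.

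Conversely, suppose that $f$ is the only one, and take a lexicographic order in which the variables indexed by $A$ are smallest. A nonstandard proper divisor of $x_A$ would lead a multilinear element of $J_C$ in these variables alone, and the only nonzero such element is $f$. So all proper divisors of $x_A$ are standard, and $f$ is in the reduced basis.
\end{proof}

For instance, in Example~\ref{ex:hexagon} the two elements of the canonical form share a leading term, and neither is in $\widehat G(J_C)$. A typical code behaves similarly.

\begin{cor}
For almost every code $C$ on $n$ neurons, $|\CF(J_C)|\ge2^n/(5n)$, while $\widehat G(J_C)$ contains at most $(n+1)^{\lceil\log n\rceil}$ pseudo-monomials.
\end{cor}

\begin{proof}
A pseudo-monomial of degree $n-k$ in $J_C$ is the indicator function of a $k$-dimensional subcube disjoint from $C$. The probability that there is such a subcube with $k>\lceil\log n\rceil$ is at most $3^n4^{-n}$, so assume there is none. Then at most $(n+1)^{\lceil\log n\rceil}$ leading terms are possible, and by Proposition~\ref{prop:pseudo} each accounts for at most one pseudo-monomial in $\widehat G(J_C)$. On the other hand, the subcubes given by the canonical form cover the $(\frac12+o(1))2^n$ non-codewords, and each has fewer than $2n$ points.
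\end{proof}

\section{Discussion}\label{sec:discussion}

For almost every code, the universal Gr\"obner basis is superpolynomially larger than both the code and its canonical form, yet it contains very little of the canonical form. A single reduced Gr\"obner basis has at most $3^n$ elements, so this does not conflict with the fast computations reported in~\cite{Garcia}. The cost comes from asking for all monomial orders at once. Three questions remain:
\begin{enumerate}
\item Fix $0<c<1$. Does a random code with $2^{cn}$ codewords have $2^{(c+o(1))n^2}$ reduced Gr\"obner bases? Our lower bound requires moderate density.
\item What is the largest possible number of reduced Gr\"obner bases of $J_C$? The proof of Corollary~\ref{cor:fan} gives the upper bound $(3^n+1)^n$, and codes containing many subcubes might exceed the typical value $2^{(1+o(1))n^2}$.
\item Does Theorem~\ref{thm:main}(2) hold when the ideals are taken over other fields? Our proof uses the action of $\mathrm{GL}_K(\F)$ on the cube.
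\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ASW} E.~Abbe, A.~Shpilka, and A.~Wigderson. Reed--Muller codes for random erasures and errors. \emph{IEEE Trans. Inform. Theory} 61 (2015). arXiv:1411.4590.

\bibitem{BOT} E.~Babson, S.~Onn, and R.~Thomas. The Hilbert zonotope and a polynomial time algorithm for universal Gr\"obner bases. \emph{Adv. in Appl. Math.} 30 (2003).

\bibitem{Beer} M.~Beer, R.~Davis, T.~Elgin, M.~Hertel, K.~Laws, R.~Mavi, P.~Mercurio, and A.~Newlon. Universal Gr\"obner bases of toric ideals of combinatorial neural codes. arXiv:1904.10127.

\bibitem{Chow} C.~K. Chow. On the characterization of threshold functions. In \emph{Proc. Symposium on Switching Circuit Theory and Logical Design}, 1961.

\bibitem{convex} C.~Curto, E.~Gross, J.~Jeffries, K.~Morrison, M.~Omar, Z.~Rosen, A.~Shiu, and N.~Youngs. What makes a neural code convex? \emph{SIAM J. Appl. Algebra Geom.} 1 (2017). arXiv:1508.00150.

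\bibitem{CIVY} C.~Curto, V.~Itskov, A.~Veliz-Cuba, and N.~Youngs. The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes. \emph{Bull. Math. Biol.} 75 (2013). arXiv:1212.4201.

\bibitem{Davis} R.~Davis. State polytopes related to two classes of combinatorial neural codes. arXiv:1808.06721.

\bibitem{DHSZ} E.~S. Dimitrova, Q.~He, B.~Stigler, and A.~Zhang. Geometric characterization of data sets with unique reduced Gr\"obner bases. arXiv:1811.01114.

\bibitem{Garcia} R.~Garcia, L.~D. Garc\'{\i}a Puente, R.~Kruse, J.~Liu, D.~Miyata, E.~Petersen, K.~Phillipson, and A.~Shiu. Gr\"obner bases of neural ideals. \emph{Internat. J. Algebra Comput.} 28 (2018). arXiv:1612.05660.

\bibitem{GGHNY} A.~Golovnev, Z.~Guo, P.~Hatami, S.~Nagargoje, and C.~Yan. Hilbert functions and low-degree randomness extractors. arXiv:2405.10277.

\bibitem{KLP} T.~Kaufman, S.~Lovett, and E.~Porat. Weight distribution and list-decoding size of Reed--Muller codes. \emph{IEEE Trans. Inform. Theory} 58 (2012).

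\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Morvant} A.~Morvant. Strengthening relationships between neural ideals and receptive fields. arXiv:1803.03204.

\bibitem{Odlyzko} A.~M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47 (1988).

\bibitem{OS} S.~Onn and B.~Sturmfels. Cutting corners. \emph{Adv. in Appl. Math.} 23 (1999).

\bibitem{RM} L.~R\'onyai and T.~M\'esz\'aros. Some combinatorial applications of Gr\"obner bases. In \emph{Algebraic Informatics}, Lecture Notes in Comput. Sci. 6742, Springer, 2011.

\bibitem{SS} O.~Sberlo and A.~Shpilka. On the performance of Reed--Muller codes with respect to random errors and erasures. arXiv:1811.12447.

\bibitem{Wei} V.~K. Wei. Generalized Hamming weights for linear codes. \emph{IEEE Trans. Inform. Theory} 37 (1991).

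\bibitem{Zaslavsky} T.~Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. \emph{Mem. Amer. Math. Soc.} 154 (1975).

\bibitem{ZS} A.~Zhang and B.~Stigler. The number of Gr\"obner bases in finite fields. arXiv:1907.01080.

\bibitem{Zuev} Yu.~A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. \emph{Soviet Math. Dokl.} 39 (1989).

\end{thebibliography}

\end{document}
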